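# Sequential Decision Fusion for Markov Fields of Binary Detectors: The Training Cost Is Governed by the Number of Connected Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the fusion of $N$ binary decisions whose joint law, under each of two hypotheses with known priors, is an unknown Markov field on a known graph $G$. After seeing the decisions, the fuser may request training examples one at a time. Its error must be at most $1+\epsilon$ times the Bayes error for every such system, however small that error is. Its cost is the expected number of examples requested, averaged also over the observed decisions.

Let $c$ be the number of connected vertex sets of $G$, and $d$ the number of cliques. For equal priors and fixed $\epsilon\in(0,1/2]$, we show that the optimal worst-case cost is $\Theta(c)$ for every graph. The same order is necessary and sufficient for drawing a decision exactly from the posterior distribution. As a function of $\epsilon$, the cost is $c\ln(1/\epsilon)+d/\epsilon^2$, up to constants and a factor $\ln(2d)$ in the second term. Thus a chain of detectors costs $\Theta(N^2)$ and a star costs $\Theta(2^N)$, although they have equally many parameters. A variant of cost $O(Nc^2)$ uses an expected number of arithmetic operations polynomial in $c$.

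**Keywords and Phrases:** Decision fusion, correlated detectors, Markov random fields, sequential training, unbiased estimation.

## 1 Introduction

When the error distributions of a set of detectors are known, their decisions are optimally fused by a likelihood ratio test. This holds for independent detectors (Chair and Varshney [5]) and for correlated ones (Drakopoulos and Lee [7]). Rao [16] asked how many training examples can replace this knowledge. His bound for independent detectors depends on the difference between two products of $N$ probabilities, and is typically exponential in $N$. His bound for correlated detectors contains a factor $2^{3N}$. His simulations needed far fewer examples than the bounds suggested, and he left open whether this was accidental.

Uniform convergence [18] shows that a sample roughly proportional to the number of parameters gives the Bayes error up to an additive term. But detectors are combined to make the error very small, and then an additive guarantee says little. We ask for the Bayes error up to a *factor*, and determine how the training cost depends on the pattern of correlations.

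The fusion center receives $u\in\{0,1\}^N$. Hypothesis $H_j$, $j=0,1$, has known prior $\pi_j>0$, and under it $u$ has unknown law $P_j$. Put $m=\pi_0P_0+\pi_1P_1$. The Bayes rule chooses $H_1$ when

$$\pi_1P_1(u)>\pi_0P_0(u), \tag{T.1}$$

and its error is $R^*=\sum_u\min_j\pi_jP_j(u)$.

The correlations are described by a known graph $G$ on the detectors. A *system* is a pair $P_0,P_1$ in the class $M(G)$ of strictly positive Markov fields on $G$. No bounds are placed on the probabilities or the interaction strengths. The empty graph gives independent detectors, and the complete graph gives arbitrary correlations. Let

- $c$ be the number of nonempty vertex sets that induce connected subgraphs of $G$;
- $d$ be the number of nonempty cliques, which is the number of parameters of $M(G)$.

Then $N\le d\le c<2^N$.

A *fuser* sees $u$, requests independent examples from $P_0$ or $P_1$ one at a time, and stops with a decision. It may randomize. Its *cost* is the expected number of examples requested when $u\sim m$. It is *$\epsilon$-optimal* if its error is at most $(1+\epsilon)R^*$ for every system. It is *exact* if, for every system and every $u$, it outputs $H_j$ with probability $\pi_jP_j(u)/m(u)$. An exact fuser is $1$-optimal, by the calculation of Cover and Hart [6]: its error is $\sum_u2\pi_0P_0(u)\pi_1P_1(u)/m(u)\le2R^*$.

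We prove the following for every graph. The implied constants are absolute. The upper bounds hold for all priors, and the lower bounds are for equal priors.

**(A)** The smallest worst-case cost of an exact fuser is $\Theta(c)$.

**(B)** For $0<\epsilon\le1/2$, the smallest worst-case cost $L$ of an $\epsilon$-optimal fuser satisfies

$$c\ln\frac1\epsilon+\frac d{\epsilon^2}\ \lesssim\ L\ \lesssim\ c\ln\frac1\epsilon+\frac{\min\{c,\ d\ln(2d)\}}{\epsilon^2}.$$

**(C)** There is an exact fuser of cost $O(Nc^2)$ whose expected number of arithmetic operations is polynomial in $c$.

The number $c$ appears because any connected group of detectors may fail together on rare occasions, and each such possibility has to be ruled out separately. The main work is to show that nothing worse can happen, at any interaction strength. This follows from a uniform bound on the $\chi^2$ risk of the best unbiased estimate of a Markov field (Theorem 3.2).

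Several lines of work are related. Berend and Kontorovich [3] analyze empirical weighted majority rules for independent detectors. Their high-confidence bounds contain an additive failure probability and are not relative to $R^*$. Haghifam, Tan and Khisti [11] and Li and Wang [15] study sequential classification with training data, and the latter allow sequential training as we do. They obtain error exponents for long i.i.d. test sequences over a fixed alphabet. Wiener and El-Yaniv [19] match the best classifier in a class, with high probability, by abstaining on some inputs.

An exact fuser is a Bernoulli factory. The two-coin method of Gonçalves, Łatuszyński and Roberts [10] here waits for $u$ to reappear, at cost $2^N$. Stumpf-Fétizon and Gonçalves [17] obtain polynomial cost for factorizing likelihoods, with bounds that depend on the individual factors. We know of no earlier characterization of either cost in terms of the graph. Borrowed techniques are credited where they are used.

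Section 2 contains the preliminaries. Section 3.1 gives the fusion rule and treats independent detectors, and Section 3.2 treats general graphs. Sections 3.3–3.5 deal with the dependence on $\epsilon$, the lower bounds and computation. Section 4 compares some systems.

## 2 Preliminaries

Let $T(u)\in\{0,1\}^d$ have one coordinate $\prod_{i\in K}u_i$ for each nonempty clique $K$. By the Hammersley–Clifford theorem [14], $M(G)$ consists of the laws $P(u)\propto\exp\langle\theta,T(u)\rangle$, $\theta\in\mathbb R^d$.

Limits of these laws may be used freely. The probability that a fuser stops within $l$ examples with a given output is continuous in $(P_0,P_1)$. Hence its cost and its error are lower semicontinuous, while $R^*$ is continuous. Both $\epsilon$-optimality and worst-case cost bounds therefore extend to limits of systems.

The letter $C$ always denotes a nonempty connected set. Let $\partial C$ be the set of its outside neighbors, and $\bar C=C\cup\partial C$. Write $u\oplus C$ for $u$ with the coordinates in $C$ flipped. Let $\Gamma(u,v)$ be the set of components of the subgraph induced by $\{i:u_i\ne v_i\}$. For $P\in M(G)$, put

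$$A(u,C)=\{v:C\in\Gamma(u,v)\}=\{v: v=u\oplus C\text{ on }\bar C\},\qquad q(u,C)=P(A(u,C)).$$

The first lemma is the cluster swap used in disagreement percolation (van den Berg [4]).

**Lemma 2.1** *If $C\in\Gamma(u,v)$, then $T(u\oplus C)+T(v\oplus C)=T(u)+T(v)$. Consequently*

$$P(u)q(u,C)=P(u\oplus C)q(u\oplus C,C).$$

**Proof:** A clique that misses $C$ is unaffected. A clique that meets $C$ lies in $\bar C$, where the flips interchange $u$ and $v$. This proves the first identity, and so $P(u)P(v)=P(u\oplus C)P(v\oplus C)$. Sum over $v\in A(u,C)$, noting that $v\mapsto v\oplus C$ maps this set bijectively onto $A(u\oplus C,C)$. □

**Lemma 2.2** *Let $g$ map $\{0,1\}^N$ into a Euclidean space, and let $\bar g=\sum_uP(u)g(u)$. Then*

$$\sum_uP(u)\|g(u)-\bar g\|^2\le\frac12\sum_{u,C}P(u)q(u,C)\|g(u)-g(u\oplus C)\|^2.$$

**Proof:** The left side equals $\frac12\sum_{u,v}P(u)P(v)\|g(u)-g(v)\|^2$. Group the pairs $(u,v)$ into orbits under the swaps of Lemma 2.1. An orbit is a cube of dimension $|\Gamma(u,v)|$ on which $P(u)P(v)$ is constant, and the antipode of $(u,v)$ is $(v,u)$.

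For a function $f$ on a cube, Enflo's inequality [9] bounds the mean squared difference between antipodes by the sum, over directions, of the mean squared differences along edges. Indeed, in terms of Walsh coefficients these quantities are $4\sum_{|S|\text{ odd}}\|\hat f(S)\|^2$ and $4\sum_S|S|\|\hat f(S)\|^2$. Apply this to $f(u,v)=g(u)$ on each orbit, and sum. □

Let $x^1,x^2,\ldots$ be independent examples from $P$, and let $t_n=T(x^1)+\cdots+T(x^n)$. Let $Z_n(t)$ be the number of $n$-tuples for which this sum is $t$. Such tuples are equally likely, so

$$\hat P_n(u):=\Pr[x^1=u\mid t_n]=\frac{Z_{n-1}(t_n-T(u))}{Z_n(t_n)}$$

can be computed without knowing $P$. This is the Rao–Blackwell estimate of $P(u)$.

Let $U_n(u)>0$ be the value of $\hat P_n(u)$ on the sample $(x^1,\ldots,x^{n-1},u)$, in which $u$ itself is inserted. Define

$$F_n(u)=E\,U_n(u),\qquad \sigma_n=\sigma_n(P)=\sum_uF_n(u),\qquad g_n(u)=\hat P_n(u)/P(u).$$

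For random variables we write $\|X\|^2=EX^2$. We write $E'$ and $\mathrm{Var}'$ for the mean and variance over $x^1$ alone, and put

$$\Delta_n(u)=\frac n{n+1}E\,\mathrm{Var}'g_n(u).$$

**Lemma 2.3**

*(i) For every function $\varphi$, $E[\hat P_n(u)\varphi(\hat P_n(u))]=P(u)E\varphi(U_n(u))$. In particular, $F_n(u)=P(u)\|g_n(u)\|^2\ge P(u)$.*

*(ii) Given $n+1$ examples, let $g_n^{(k)}(u)$ be $g_n(u)$ computed without $x^k$. For a function $\psi$, let $D=\frac1{n+1}\sum_kg_n^{(k)}(u)\psi(x^k)$. Then*

$$E[D\mid t_{n+1}]=\frac{E[\mathbf 1\{x^1=u\}\psi(x^{n+1})\mid t_{n+1}]}{P(u)},$$

$$\|D\|^2=\frac{\|g_n(u)\|^2\,E\psi^2}{n+1}+\frac n{n+1}E\big(E'[g_n(u)\psi(x^1)]\big)^2.$$

*(iii) $P(u)\Delta_n(u)\le F_n(u)-F_{n+1}(u)$, and $n(F_n(u)-P(u))$ is nonincreasing in $n$.*

**Proof:** In Part (i), both sides equal $E[\mathbf 1\{x^n=u\}\varphi(\hat P_n(u))]$.

For Part (ii), note that $P(u)g_n(u)=\Pr[x^1=u\mid t_n,x^{n+1}]$ and that $t_{n+1}$ is a function of $(t_n,x^{n+1})$. Symmetry then gives the first identity. For the second, expand the square. The diagonal terms give the first summand. Given the other $n-1$ examples, a term with indices $k\ne k'$ is a function of $x^k$ times the same function of $x^{k'}$. These terms give the second summand.

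For Part (iii), take $\psi=1$. Then $E[D\mid t_{n+1}]=g_{n+1}(u)$, so

$$\|g_{n+1}(u)\|^2\le\|D\|^2=\|g_n(u)\|^2-\Delta_n(u).$$

The Efron–Stein inequality [8] gives $\|g_n(u)\|^2-1\le nE\,\mathrm{Var}'g_n(u)=(n+1)\Delta_n(u)$. Hence $\|g_{n+1}(u)\|^2-1\le\frac n{n+1}(\|g_n(u)\|^2-1)$. □

The last assertion is a form of Hoeffding's monotonicity for the variances of U-statistics [12].

## 3 Sequential Implementation of Fusion Rules

We first reduce the cost of exact fusion to the quantity $\sigma_n$, which is explicit for independent detectors. We then bound $\sigma_n$ for every graph.

### 3.1 The Basic Rule and Independent Detectors

A superscript $j$ on $\hat P_n$, $U_n$ or $F_n$ refers to $P_j$. Given $u$, a *round of size $n$* uses fresh examples as follows.

1. Choose $J\in\{0,1\}$ by a fair coin.
2. From $n$ examples of $P_J$, compute $a=\pi_J\hat P^J_n(u)$.
3. From $n-1$ examples of $P_{1-J}$, compute $b=\pi_{1-J}U_n^{1-J}(u)$.
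4. With probability $a/(a+b)$, output $H_J$. Otherwise give no output.

Inserting an observation to obtain a size-biased estimate is familiar from conditional particle methods [1]. By Lemma 2.3(i), the round outputs $H_j$ with probability

$$\frac{\pi_jP_j(u)}{m(u)}\,s_n(u),\qquad\text{where}\quad s_n(u)=\frac12E\left[\frac{m(u)}{\pi_0U^0_n(u)+\pi_1U^1_n(u)}\right] \tag{3.1}$$

and $U_n^0(u),U_n^1(u)$ are independent.

**Lemma 3.1** *Fix $s\in(0,1)$, and run rounds of sizes $\lceil(1+s)^k\rceil$, $k=0,1,\ldots$, until one gives an output. Suppose that $s_n(u)\ge s$ for all $n\ge\nu$, where $\nu\ge1$. Then the output has exactly the posterior law, and the expected sum of the sizes is $O(\nu/s^2)$.*

**Proof:** The procedure stops almost surely, so exactness follows from (3.1). Let $k_0$ be least with $(1+s)^{k_0}\ge\nu$. The earlier rounds have total size $O(\nu/s)$. Round $k_0+i$ has size at most $4\nu(1+s)^i$ and is reached with probability at most $(1-s)^i$. These rounds contribute at most $4\nu/s^2$. □

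The *basic rule* is this procedure with $s=1/8$.

**Theorem 3.1** *The basic rule is exact. For every integer $n_0\ge1$, its cost is $O\big(n_0\max_j\sigma_{n_0}(P_j)\big)$.*

**Proof:** Put $W=\pi_0F^0_{n_0}+\pi_1F^1_{n_0}\ge m$ and $\nu(u)=n_0W(u)/m(u)$. For $n\ge\nu(u)$, Lemma 2.3(iii) gives

$$\pi_0F^0_n(u)+\pi_1F^1_n(u)\le m(u)+\frac{n_0}nW(u)\le2m(u).$$

Jensen's inequality in (3.1) now gives $s_n(u)\ge1/4$. Apply Lemma 3.1, and note that $\sum_um(u)\nu(u)=n_0\sum_uW(u)$. □

**Corollary 3.1** *For independent detectors, the basic rule has cost $O(N)$.*

**Proof:** Here $Z_n(t)=\prod_i\binom n{t_i}$. Thus $\hat P_n(u)=\prod_i(k_i/n)$, where $k_i$ counts the examples that agree with $u$ at $i$. If $p_i$ is the law of the $i$th decision, then

$$F_n(u)=\prod_i\frac{(n-1)p_i(u_i)+1}n,\qquad \sigma_n=(1+1/n)^N.$$

Take $n_0=N$. □

### 3.2 General Case

For a general graph there is no product formula for $Z_n$. We bound $\sigma_n$ by a recursion in the sample size.

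**Theorem 3.2** *For every graph $G$, every $P\in M(G)$ and every $n\ge10c$,*

$$\sigma_n=1+E\sum_u\frac{(\hat P_n(u)-P(u))^2}{P(u)}\le e^{20c/n}.$$

**Proof:** The equality follows from Lemma 2.3(i). The bound is proved in four steps.

*Step 1: the effect of flipping one connected set.* Let $D_{u,C}$ be the statistic of Lemma 2.3(ii) for

$$\psi_{u,C}(x)=1-\frac{\mathbf 1\{x\in A(u,C)\}}{q(u,C)}.$$

Then

$$E[D_{u,C}\mid t_{n+1}]=g_{n+1}(u)-\frac{\Pr[x^1=u,\ x^{n+1}\in A(u,C)\mid t_{n+1}]}{P(u)q(u,C)}.$$

The fraction is unchanged when $u$ is replaced by $u\oplus C$. For the denominator this is Lemma 2.1. For the numerator, flipping both $x^1$ and $x^{n+1}$ on $C$ is a bijection between the two events that preserves $t_{n+1}$. Hence

$$g_{n+1}(u)-g_{n+1}(u\oplus C)=E[D_{u,C}-D_{u\oplus C,C}\mid t_{n+1}].$$

The squared norm of this difference is at most $2\|D_{u,C}\|^2+2\|D_{u\oplus C,C}\|^2$.

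Regard $u\mapsto g_{n+1}(u)$ as a map into the space of functions of the sample. Its mean is $\sum_u\hat P_{n+1}(u)=1$. Lemma 2.2 and the symmetry of the weights $P(u)q(u,C)$ give

$$\sigma_{n+1}-1\le2\sum_{u,C}P(u)q(u,C)\|D_{u,C}\|^2. \tag{3.2}$$

*Step 2: summation over connected sets.* We have $E\psi_{u,C}=0$ and $q(u,C)E\psi_{u,C}^2\le1$. Put $h=g_n(u)-E'g_n(u)$. By the Cauchy–Schwarz inequality,

$$q(u,C)\big(E'[g_n(u)\psi_{u,C}(x^1)]\big)^2=\frac{\big(E'[h\,\mathbf 1\{x^1\in A(u,C)\}]\big)^2}{q(u,C)}\le E'[h^2\,\mathbf 1\{x^1\in A(u,C)\}].$$

For fixed $u$, a vector $x$ lies in exactly $|\Gamma(u,x)|\le N$ of the sets $A(u,C)$. Lemma 2.3(ii) therefore gives

$$\sum_Cq(u,C)\|D_{u,C}\|^2\le\frac{c\,\|g_n(u)\|^2}{n+1}+N\Delta_n(u).$$

Substituting in (3.2) and using Lemma 2.3(iii), we obtain

$$\sigma_{n+1}-1\le\frac{2c}{n+1}\,\sigma_n+2N(\sigma_n-\sigma_{n+1}). \tag{3.3}$$

*Step 3: connected graphs.* For $n+1\ge4c$, inequality (3.3) implies

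$$\sigma_{n+1}-2\le\Big(1-\frac1{4N+2}\Big)(\sigma_n-2).$$

Also $\sigma_n\le2^N$ for all $n$, since $U_n\le1$.

If $G$ is connected, then $c\ge N(N+1)/2$. To see this, take the singletons and one shortest path for each pair of vertices. Shortest paths are induced, so their vertex sets determine their endpoints. It follows that $6c/(4N+2)\ge3N/4$, and

$$\sigma_{10c}\le2+2^Ne^{-3N/4}\le3.$$

Lemma 2.3(iii) then gives $\sigma_n\le1+20c/n$ for all $n\ge10c$.

*Step 4: all graphs.* Both $P$ and $Z_n$ factor over the components of $G$, and hence so does $\sigma_n$. The number $c$ is additive over components. Multiplying the bounds of Step 3 completes the proof. □

Taking $n_0=20c$ in Theorem 3.1 gives the upper bound in (A).

**Corollary 3.2** *For every graph and every system, the basic rule has cost $O(c)$.*

### 3.3 Error Within a Factor $1+\epsilon$

We now take a vote among independent runs of the basic rule. A long vote is needed only when the two posterior probabilities are comparable. The next lemma shows that runs on such inputs are cheap on average. Its proof uses entropy increments of a random walk, as in Kaimanovich and Vershik [13]. Distances between laws of sufficient statistics play a similar part in sample amplification [2].

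Let $\tau_n(u)$ be the total variation distance between the laws of $t_{n-1}+T(u)$ and $t_n$. It is nonincreasing in $n$, since adding an independent summand cannot increase this distance. The ratio of the two laws is $\hat P_n(u)/P(u)$, so

$$1-\tau_n(u)=E\min\{1,\ P(u)/U_n(u)\}. \tag{3.4}$$

Let $\lambda(u)$ be the least $n\ge1$ with $\tau_n(u)\le1/2$.

**Lemma 3.2** *For every $P\in M(G)$, $\sum_uP(u)\lambda(u)=O(d\ln(2d))$.*

**Proof:** Take a second independent sample $y^1,y^2,\ldots$ and independent fair bits $b_k\in\{0,1\}$. Put $v_k=T(x^k)-T(y^k)$. With both samples fixed, let $\delta_n$ be the total variation distance between $\sum_{k<n}b_kv_k$ and its translate by $v_n$.

Since $T(y^k)+b_kv_k$ has the law of $T(x^k)$, convexity gives $\tau_n(u)\le E[\delta_n\mid x^n=u]$. Thus $\tau_n(u)>1/2$ implies $\Pr[\delta_n>1/4\mid x^n=u]\ge1/3$. Therefore

$$\sum_uP(u)(\lambda(u)-1)=\sum_n\Pr[\tau_n(x^n)>1/2]\le3E\,\#\{n:\delta_n>1/4\}.$$

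Fix both samples, and take any indices $n_1<\cdots<n_M$ with $\delta_{n_i}>1/4$. Put $S_i=\sum_{k\le i}b_{n_k}v_{n_k}$. Omitting independent summands cannot decrease the distance, so $S_{i-1}$ and $S_{i-1}+v_{n_i}$ are more than $1/4$ apart.

The entropy of $S_i$ exceeds that of $S_{i-1}$ by the average Kullback–Leibler divergence of these two laws from their equal mixture. By Pinsker's inequality this is at least $2(1/8)^2=1/32$. On the other hand, each coordinate of $S_M$ takes at most $M+1$ values. Hence $M\le32d\ln(M+1)$, and $M=O(d\ln(2d))$. □

**Theorem 3.3** *For $0<\epsilon\le1/2$ there is an $\epsilon$-optimal fuser of cost*

$$O\left(c\ln\frac1\epsilon+\frac{\min\{c,\ d\ln(2d)\}}{\epsilon^2}\right).$$

*Its conditional error given any $u$ is at most $1+\epsilon$ times that of the Bayes rule.*

**Proof:** Run the basic rule $k=\lceil144\ln(1/\epsilon)\rceil$ times. If at least two thirds of the outputs agree, return their common value. Otherwise return the majority of $2h+1$ new runs, where $h=\lceil\epsilon^{-2}\rceil$.

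We first bound the error. Fix $u$, let $r\le1/2$ be the smaller posterior probability, and put $z=1-2r$. If the less probable hypothesis is returned with probability $p$, the conditional error is $r+zp$.

For $i>k/2$ we have $r^i(1-r)^{k-i}\le2r\cdot2^{-k}$. By Hoeffding's inequality for fair coins, the first stage contributes at most $2re^{-k/18}\le\epsilon r/2$ to $p$. The second stage contributes at most

$$4^hr^{h+1}(1-r)^h=r(1-z^2)^h.$$

Since $ze^{-hz^2}\le(2eh)^{-1/2}\le\epsilon/2$, we obtain $zp\le\epsilon r$.

We next bound the cost. Let $\ell(u)$ be the expected number of examples in one run on input $u$, so that $\sum_um(u)\ell(u)=O(c)$. The first stage costs $O(c\ln(1/\epsilon))$. If $r\le1/4$, the second stage is reached with probability at most $e^{-k/72}\le\epsilon^2$. Such inputs add $O(c)$ to the cost.

On the remaining inputs, $m(u)\le4\pi_jP_j(u)$ for both $j$. Let $\lambda_j$ be the function $\lambda$ for $P_j$. For $n\ge\max_j\lambda_j(u)$, equations (3.1) and (3.4) give

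$$s_n(u)\ge\frac12E\min_j\frac{P_j(u)}{U^j_n(u)}\ge\frac12\prod_jE\min\Big\{1,\frac{P_j(u)}{U^j_n(u)}\Big\}\ge\frac18.$$

So $\ell(u)=O(\lambda_0(u)+\lambda_1(u))$ by Lemma 3.1. By Lemma 3.2, the sum of $m(u)\ell(u)$ over these inputs is $O(d\ln(2d))$. It is also $O(c)$. Multiplying by $2h+1$ finishes the proof. □

**Remark 3.1** For a Neyman–Pearson test with a given threshold $\tau$, choose $\pi_0/\pi_1=\tau$. The miss probability plus $\tau$ times the false alarm probability is then within a factor $1+\epsilon$ of its minimum. The cost is averaged with these same weights.

**Remark 3.2** Suppose that only $l$ examples of each hypothesis are stored, and that the fuser abstains when they run out. By Markov's inequality it abstains with probability at most its cost divided by $l$. It still gives a wrong answer with probability at most $(1+\epsilon)R^*$.

### 3.4 Lower Bounds

**Theorem 3.4** *Let $\pi_0=\pi_1=1/2$ and $\epsilon>0$. Consider an $\epsilon$-optimal fuser with worst-case cost $L$.*

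*(i) If $c\ge4+64\epsilon$, then*

$$L\ge\frac{c\,\ln(8+1/(4\epsilon))}{64(1+16\epsilon)}.$$

*This holds even if only systems with pairwise interactions are admitted.*

*(ii) If $\epsilon\le10^{-4}$, then $L=\Omega(d/\epsilon^2)$.*

*(iii) Always $L\ge1$. If $N\ge2$, there is no deterministic bound on the number of examples requested.*

**Proof:** In proving the bounds on $L$ we may assume $L<\infty$.

*Part (i).* Let $P_1$ be uniform, put $\beta=2^{-N}$, and let $P_0=\delta_0$ be the point mass at the zero vector. Then $R^*=\beta/2$. If $p(u)$ is the probability of deciding $H_0$ on input $u$, then $\epsilon$-optimality gives $\sum_{u\ne0}p(u)\le\epsilon$. So at least $c-4\epsilon\ge c/2$ connected sets satisfy $p(1_C)\le1/4$, where $1_C$ is the indicator vector.

Fix such a set, and let $l_C$ be the expected number of examples on input $1_C$. With probability at least $1/2$, the fuser decides $H_1$ on this input within $4l_C$ examples.

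Now replace $P_0$ by

$$P_0'=(1-\eta)\delta_0+\eta\,\delta_{1_C},\qquad \eta=(2+32\epsilon)\beta\le1/2.$$

Because $C$ is connected, this is a limit of pairwise Markov fields. Indeed, fix $i_0\in C$ and let $\Lambda\to\infty$ in the weights

$$\Big(\frac\eta{1-\eta}\Big)^{x_{i_0}}\exp\Big(-\Lambda\sum_{i\notin C}x_i-\Lambda\sum_{\text{edges }ik\text{ in }C}(x_i-x_k)^2\Big).$$

In the new system the fuser decides $H_1$ on $1_C$ with probability

$$p'\ge\tfrac12(1-\eta)^{4l_C}\ge\tfrac12e^{-8\eta l_C}.$$

The new Bayes error is $\beta$, and this decision adds $(\eta-\beta)p'/2$ to it. Hence $p'\le2\epsilon/(1+32\epsilon)$, which gives $l_C\ge\ln(8+1/(4\epsilon))/(8\eta)$. In the original system each input $1_C$ has probability $\beta/2$. Summing over the chosen sets proves Part (i).

*Part (ii).* Put $s=50\epsilon$ and $\gamma=s/\sqrt d$. Choose independent uniform signs $\theta_K$, one for each nonempty clique, and let

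$$f(u)=\gamma\sum_K\theta_K\chi_K(u),\qquad\chi_K(u)=\prod_{i\in K}(1-2u_i).$$

Let $P_0$ be uniform, and let $P_1=\rho P_0\in M(G)$, where $\rho=e^f/Z$ and $Z\ge1$ is the normalizer. Expectations below are over the signs, a uniform $u$, and the run of the fuser. Write its decision as $\phi=\pm1$, with $+1$ for $H_1$.

The average error is $\frac12-\frac14E[(\rho-1)\phi]$, and the average Bayes error is $\frac12-\frac14E|\rho-1|$. Thus $E[(\rho-1)\phi]\ge E|\rho-1|-2\epsilon$. Moreover,

$$E|\rho-1-f|\le E|\rho-e^f|+E(e^f-1-f)=2(\cosh^d\gamma-1)\le2s^2.$$

Since $Ef^2=s^2$ and $Ef^4\le3s^4$, Hölder's inequality gives $E|f|\ge s/\sqrt3$. Consequently

$$E[f\phi]\ge s/\sqrt3-2\epsilon-4s^2\ge s/2.$$

For uniform $u$, the expected number of examples is at most $2L$. Replace $\phi$ by $0$ when more than $l=\lfloor32L\rfloor$ examples are requested. This has probability at most $1/16$, so the truncated decision $\phi'$ satisfies $E[f\phi']\ge s/4$ by the Cauchy–Schwarz inequality. Let $S$ consist of the first $l$ examples of $P_1$. Orthonormality of the $\chi_K$ gives

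$$\frac{s^2}{16}\le E\big(E[f\mid u,S]\big)^2=\gamma^2\sum_KE\big(E[\theta_K\mid S]\big)^2.$$

Conditioning also on the other signs can only increase the $K$th term. With those signs fixed, let $Q_\pm$ be the laws of $S$ for $\theta_K=\pm1$. The term is then

$$\sum_S\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\sum_S\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\mathrm{KL}(Q_+\|Q_-)\le2l\gamma^2.$$

The last step holds because the natural parameter of a statistic of variance at most $1$ changes by $2\gamma$. Hence $l\ge1/(32\gamma^2)=d/(32s^2)$.

*Part (iii).* Suppose that on some input $u$ the fuser outputs $H_j$ without examples with positive probability. Take $P_{1-j}=\delta_u$, and let $P_j$ be another point mass. Then $R^*=0$ but the error is positive. So $L\ge1$.

Next suppose that at most $l$ examples are ever requested. Let detector 1 be always correct, let detector 2 err with probability $1/2$, and let the others output $0$. Again $R^*=0$. With positive probability, the input is $(1,0,\ldots,0)$ and detectors 1 and 2 are both correct in the first $l$ examples of each hypothesis. On these data the fuser must decide $H_1$ almost surely. Interchanging the roles of the two detectors shows that it must decide $H_0$ on the same data, a contradiction. □

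Parts (i) and (iii) with $\epsilon=1$ give the lower bound in (A). For (B), suppose first that $c\ge36$. Part (i) gives the first term, and also the second if $\epsilon>10^{-4}$, because $d\le c$. For smaller $\epsilon$, Part (ii) gives the second term. If $c<36$, Parts (ii) and (iii) suffice.

### 3.5 Computation

The basic rule needs the numbers $Z_n(t)$, which we do not know how to compute efficiently for general graphs. They can be avoided by using more examples.

**Theorem 3.5** *For every graph there is an exact fuser of cost $O(Nc^2)$ whose expected number of arithmetic operations, for $u\sim m$, is polynomial in $c$.*

**Proof:** We construct a substitute for $U_n$, show that it can be computed, and bound the stopping probability.

*The rounds.* Fix $u$ and $P\in M(G)$. A *table* $S$ consists of $N$ batches of $n$ examples. Write $P(S)$ for the product of their probabilities. Assign to each $C$ the batch indexed by its least vertex. In that batch, let $\alpha_C$ count the examples equal to $u$ on $\bar C$, and let $\beta_C$ count those equal to $u\oplus C$ on $\bar C$. Define

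$$V(S)=\sum_y\prod_{C\in\Gamma(u,y)}\frac{\beta_C}{\alpha_C+1}\ \ge1.$$

A *planted table* is produced as follows. Draw a table $S'$ and one more example $y$. For each $C\in\Gamma(u,y)$, choose uniformly an example in its batch that equals $u$ on $\bar C$, and flip it on $C$. Abandon the attempt if there is no such example.

Different components use different batches. If the result is $S$, repeated use of Lemma 2.1 gives $P(y)P(S')=P(u)P(S)$. Given $y$ and $S$, there are $\prod_C\beta_C$ choices of the flipped positions, with the counts taken in $S$. Each determines $S'$ and is selected with probability $\prod_C(\alpha_C+1)^{-1}$. So $S$ is produced with probability $P(u)P(S)V(S)$.

In a round, choose $J$ by a fair coin. Produce a planted table $S^J$ from $P_J$ and an ordinary table $S^{1-J}$ from $P_{1-J}$. Put $U^j=1/V(S^j)$. Unless the attempt was abandoned, output $H_J$ with probability $\pi_JU^J/(\pi_0U^0+\pi_1U^1)$. Then (3.1) holds, with $U_n^j(u)$ replaced by $1/V$ of an ordinary table.

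*Computing $V$.* For a vertex set $B$, let $V_B$ be the sum restricted to those $y$ that equal $u$ outside $B$. It is multiplicative over the components of $B$, and $V_\emptyset=1$. For $i\in B$,

$$V_B=V_{B\setminus\{i\}}+\sum_{C:\ i\in C\subseteq B}\frac{\beta_C}{\alpha_C+1}V_{B\setminus\bar C}.$$

Only the $c$ connected sets $B$ need be tabulated, and they can be listed by adding one vertex at a time. A round of size $n$ thus takes $n\,\mathrm{poly}(c)$ operations.

*The stopping probability.* Put $n_0=10c^2$, and let $y\sim P$ be independent of an ordinary table $S$. Let $p_C(y)$ be the probability that an example equals $y$ on $\partial C$. Then $E[1/p_C(y)]=2^{|\partial C|}\le c$, since adding any subset of $\partial C$ to $C$ gives a connected set. Call $y$ *good* if $\sum_C1/p_C(y)\le n_0$. This fails with probability at most $1/10$.

Define

$$\Phi_n(u,y)=\prod_{C\in\Gamma(u,y)}\Big(1+\frac1{nq(y,C)}\Big),\qquad W(u)=P(u)E[\Phi_{n_0}(u,y)\mathbf 1\{y\text{ good}\}].$$

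For a family $\mathcal F$ of disjoint, mutually nonadjacent connected sets, conditioning on their boundaries and using the Markov property gives

$$P\Big(\bigcap_{C\in\mathcal F}A(y,C)\Big)\le\prod_{C\in\mathcal F}\frac{q(y,C)}{p_C(y)}.$$

Expanding the product in $\Phi_{n_0}$, we find for good $y$ that

$$\sum_uP(u)\Phi_{n_0}(u,y)\le\prod_C\Big(1+\frac1{n_0p_C(y)}\Big)\le e.$$

Hence $\sum_uW(u)\le e$.

Now let $n\ge n_0$. We use the bound $E[1/(Y+1)]\le1/((k+1)p)$ for a binomial variable $Y$ with parameters $k,p$. For $C\in\Gamma(u,y)$, the counts $\alpha_C$ and $\beta_C$ refer to disjoint events of probabilities $q(y,C)$ and $q(u,C)$. Writing $\alpha_C$ as a sum of indicators gives

$$E\frac{\alpha_C+1}{\beta_C+1}\le\frac{q(y,C)+1/n}{q(u,C)}.$$

Lemma 2.1, applied one component at a time, gives $P(u)/P(y)=\prod_{C\in\Gamma(u,y)}q(y,C)/q(u,C)$. The batches are independent, so

$$X=P(y)\prod_{C\in\Gamma(u,y)}\frac{\alpha_C+1}{\beta_C+1}\qquad\text{satisfies}\qquad E[X\mid y]\le P(u)\Phi_n(u,y).$$

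As $\Phi_n$ is a polynomial in $1/n$ with nonnegative coefficients and constant term $1$, we have $\Phi_n\le1+(n_0/n)\Phi_{n_0}$. Therefore

$$E[X\mathbf 1\{y\text{ good}\}]\le w:=P(u)+(n_0/n)W(u).$$

Also $\Pr[\beta_C<N]\le N/(nq(u,C))$. The probability that $\beta_C<N$ for some $C\in\Gamma(u,y)$ is thus at most $cN/n\le1/10$.

With probability at least $7/10$, then, $y$ is good, $X\le10w$, and all these $\beta_C$ are at least $N$. In that event the term of $V(S)$ indexed by $y$ is at least $P(y)/(10ew)$, because $(1+1/N)^N\le e$. With probability at least $1/2$ over $S$, the event has conditional probability at least $2/5$. For such $S$, summing over $y$ gives $1/V(S)\le25ew<70w$.

Apply this to both hypotheses, with functions $W_0,W_1$, and put $\nu=n_0(1+(\pi_0W_0+\pi_1W_1)/m)$. For $n\ge\nu(u)$, we have $\pi_0U^0+\pi_1U^1\le140m(u)$ with probability at least $1/4$. So $s_n(u)\ge1/1120$. Since $\sum_um(u)\nu(u)\le(1+e)n_0$, Lemma 3.1 with $s=1/1120$ completes the proof. □

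**Corollary 3.3** *Fix $\epsilon\in(0,1/2]$ and equal priors. For a family of graphs, the following are equivalent: (i) $c$ is polynomially bounded in $N$; (ii) there are $\epsilon$-optimal fusers of polynomial worst-case cost; (iii) there are $\epsilon$-optimal fusers whose worst-case expected number of operations is polynomial.*

**Proof:** Applying the vote of Theorem 3.3 to the fuser of Theorem 3.5 shows that (i) implies (iii). Each request counts as an operation, so (iii) implies (ii). Theorem 3.4 shows that (ii) implies (i). □

## 4 Example

Table 1 lists several patterns of correlation. For equal priors and fixed $\epsilon\le1/2$, the last column is the optimal cost up to a constant factor.

| Graph | Parameters $d$ | Connected sets $c$ |
|---|---|---|
| No edges | $N$ | $N$ |
| Disjoint cliques of size $b$ | $(2^b-1)N/b$ | $(2^b-1)N/b$ |
| Chain | $2N-1$ | $N(N+1)/2$ |
| Ring, $N\ge4$ | $2N$ | $N(N-1)+1$ |
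| Star | $2N-1$ | $2^{N-1}+N-1$ |
| Complete | $2^N-1$ | $2^N-1$ |

Table 1: Parameters and connected sets.

The chain and the star are both trees with $2N-1$ parameters, so additive bounds based on dimension treat them alike. For $N=100$, however, the chain has $5050$ connected sets and the star has more than $2^{99}$. Allowing every detector to depend on a single common one is as costly, up to a constant, as allowing arbitrary correlations.

Consider also the five independent detectors simulated by Rao [16]. By (3.1) and the inequalities of Jensen and Cauchy–Schwarz, a round of size $n$ gives an output with average probability

$$\sum_um(u)s_n(u)\ge\frac1{2(1+1/n)^5}.$$

A round of size $20$ uses $39$ examples and gives an output with probability above $0.39$. Given $u$, that output has exactly the posterior law. This guarantee differs from the agreement criterion of [16], but it holds whatever the error probabilities of the detectors are.

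## 5 Conclusions

For binary detectors forming Markov fields on a known graph, with equal priors, the worst-case expected training cost of matching the Bayes error within a fixed factor $1+\epsilon\le3/2$ is of the order of the number of connected sets. The same is true of drawing exactly from the posterior. With two or more detectors, no fixed sample size achieves either goal. Whenever the cost is polynomial in $N$, the expected computation can be made polynomial too.

Some questions remain. We have not determined whether the factor $\ln(2d)$ in (B) can be removed. The bounds already match for every $\epsilon$ when $c=O(d)$, and for every graph when $\epsilon$ is fixed. We also do not know whether cost $O(c)$ and computation polynomial in $c$ can be attained by one rule for all graphs. Finally, the lower bound of order $c$ uses unbounded interactions, and it would be useful to know how the cost falls when their strength is bounded in advance.

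## References

[1] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Royal Statistical Society B*, 72(3):269–342, 2010.

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

[3] D. Berend and A. Kontorovich. Consistency of weighted majority votes. arXiv:1312.0451, 2013.

[4] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152:161–166, 1993.

[5] Z. Chair and P. K. Varshney. Optimal data fusion in multiple sensor detection systems. *IEEE Trans. Aerospace Electronic Syst.*, 22(1):98–101, 1986.

[6] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 13(1):21–27, 1967.

[7] E. Drakopoulos and C. C. Lee. Optimum multisensor fusion of correlated local decisions. *IEEE Trans. Aerospace Electronic Syst.*, 27(4), 1991.

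[8] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[9] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8:103–105, 1969.

[10] F. B. Gonçalves, K. Łatuszyński, and G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian J. Probability and Statistics*, 31(4):732–745, 2017.

[11] M. Haghifam, V. Y. F. Tan, and A. Khisti. Sequential classification with empirically observed statistics. arXiv:1912.01170, 2019.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

[13] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11(3):457–490, 1983.

[14] S. L. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

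[15] C.-F. Li and I-H. Wang. A unified study on sequentiality in universal classification with empirically observed statistics. arXiv:2401.16213, 2024.

[16] N. S. V. Rao. Distributed decision fusion using empirical estimation. Oak Ridge National Laboratory, CONF-961214--1, 1996.

[17] T. Stumpf-Fétizon and F. B. Gonçalves. Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438, 2025.

[18] V. Vapnik. *Estimation of Dependences Based on Empirical Data.* Springer-Verlag, 1982.

[19] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *J. Artificial Intelligence Research*, 52:179–201, 2015.
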